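# THE PRICE OF KEEPING A PROFILE CURRENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many evaluations per stage it takes to keep a sampled profile current when it drifts under the centered bound of conditional-conjugate search. Let $N$ be the worst-case cost of searching one profile from scratch, and let $\lambda$ be the drift per stage in units of the tolerance. A multiscale cache reduces the amortized cost from $N$ to $O(\lambda\log^2N)$, and no certifying method does better by more than a factor $\log\log N$. Our main result is that the profile can be known for less than it costs to certify its minimum. A randomized algorithm reconstructs the entire profile at every stage, with high probability, using $O(\lambda\log^{5/3}N\,(\log\log N)^2)$ evaluations per stage. No randomized reconstruction has a logarithmic exponent below $3/2$. As a consequence, adaptive random point sampling recovers bivariate functions with bounded mixed derivative in the uniform norm faster than Smolyak's algorithm, and faster than every deterministic method that uses linear measurements.

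## 1 INTRODUCTION

An optimizer that returns to the same scalar subproblem finds it slightly changed, because the other variables have moved. Conditional-conjugate search (Anonymous, 2027) keeps the old samples and transports them to the new profile. It pays for one fresh value and bounds the remaining change in proportion to the distance from that value. Proposition A.12 of that paper shows that the transported intervals are valid. The savings are measured experimentally, and amortized bounds are left for later work. We ask what reuse under this bound must cost, and whether part of that cost is paid only for the certificate.

**Reuse at every scale.** A feature of width $h$ changes in proportion to $h$, so it can be refreshed at intervals proportional to $1/h$. There are $m\approx\log N$ relevant scales. Allowing each an error $\beta$ costs $m/\beta$ evaluations per stage and leaves a total error $m\beta$. This gives the factor $\log^2N$.

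**One probe informs every scale.** The errors of the $m$ scales add up to $m\beta$ only at exceptional places. At a typical place the cache is wrong by about $\beta$. Now spend $n$ uniform probes per stage. Every time–space rectangle of area $\alpha$ receives about $n\alpha$ of them, whatever its shape, so its wavelet coefficient can be estimated to within $\beta/\sqrt{n\alpha}$. Setting this equal to $\alpha$ and balancing $n=m/\beta$ gives $n=m^{2/3}/\alpha$, against $m/\alpha$ for the cache alone.

The difficulty is that a uniform guarantee must also cover the exceptional places. We show that a large residual forces further large residuals in a much bigger rectangle, where the probes detect it.

**Contributions.** Our main contribution is an algorithm that reconstructs a drifting profile with fewer evaluations than any certificate needs. Specifically:

- *A randomized method* with logarithmic exponent $5/3$ (Theorem 2).
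- *Benchmarks.* Certification has exponent $2$ (Propositions 1 and 3), and randomized reconstruction has exponent at least $3/2$ (Theorem 4).
- *A static consequence.* Randomization improves the order of uniform recovery from point values for a classical smoothness class (Corollary 5).

## 2 RELATED WORK

**Certificates and tracking.** Certified scalar search goes back to Piyavskii (1972) and Shubert (1972). Bachoc et al. (2021) bound its instance-dependent cost for a fixed Lipschitz function. Time-varying optimization usually follows a minimizer under convexity or local regularity (Simonetto et al., 2020), whereas our minimizer may jump at every stage. Gokhale et al. (2026) reuse randomized estimates along slowly varying sequences.

**Mixed smoothness.** The centered drift bound controls a mixed difference in time and position, and our cache is a causal form of the sparse grid of Smolyak (1963). For bivariate functions with bounded mixed derivative, sparse grids with $n$ points have uniform error $O(n^{-1}\log^2n)$; see Dũng et al. (2018). We know of no earlier improvement from point values, deterministic or randomized.

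A recent preprint (arXiv:2612.39499) proves that Smolyak's order is optimal among deterministic methods for the larger Hölder–Zygmund class. A lower bound for that class does not apply to ours, so we prove the bound needed for comparison.

**Randomization.** For isotropic Hölder classes, random sampling does not improve the order of uniform recovery (Novak, 1988). Krieg et al. (2024) bound the possible gain on general convex classes. The closest upper bound is that of Byrenheid et al. (2018), who obtain $O(n^{-1}\log^{3/2}n)$ for periodic bivariate classes of mixed smoothness one. They measure Gaussian combinations of Fourier coefficients, which a value oracle does not supply. Correcting a coarse approximation by sampling its residual is the classical control-variate idea, used for $L_2$ recovery by Krieg (2019).

## 3 DRIFTING PROFILES

**Model.** A sequence $f_0,f_1,\dots:[0,1]\to\mathbb R$ is *admissible* if every $f_t'$ is $M$-Lipschitz and

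$$\big|[f_t(u)-f_t(v)]-[f_{t-1}(u)-f_{t-1}(v)]\big|\le K|u-v|. \tag{1}$$

This is the bound of Anonymous (2027, Proposition A.12) when the context moves at most one unit per stage. For a tolerance $\epsilon$, put

$$N=\sqrt{M/\epsilon},\qquad \lambda=K/\epsilon .$$

We assume throughout that $N$ is sufficiently large and $1\le\lambda\le\sqrt N$. The constants $c,C>0$ are absolute.

At stage $t$ an algorithm may evaluate only $f_t$, and it receives exact values. *Minimization* asks for a point $u_t$ with $f_t(u_t)\le\min f_t+\epsilon$. *Reconstruction* asks for a function within $\epsilon/2$ of $f_t$ everywhere, and it implies minimization.

An algorithm is *certified* if each output is valid for all admissible sequences that agree with the values seen so far. Every correct deterministic algorithm is certified. An algorithm is *Monte Carlo* if, on every fixed admissible sequence, each stage fails with probability at most $1/N$. The *amortized cost* is the limit superior, as $S\to\infty$, of the worst-case expected number of evaluations in stages $0,\dots,S$, divided by $S$.

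**Epochs.** Take $T=2^m\in[N,2N)$. At the start $t_*$ of each epoch of $T$ stages, evaluate the profile on the grid of mesh $1/T$. This costs $O(1)$ per stage, and linear interpolation on this grid has error at most $\epsilon/8$. Let $F_t$ be the interpolant of $(f_{t_*+t}-f_{t_*})/K$, and set $F_t=0$ for $t\le0$. Then

$$D_t:=F_t-F_{t-1}\ \text{ is 1-Lipschitz for all } t\le T. \tag{2}$$

A value of $F_t$ costs two evaluations, and it suffices to reconstruct $F_t$ to within $1/(4\lambda)$. Our algorithms use only (2).

**A staggered cache.** Fix a power of two $\beta\le1$. The level-$j$ cells, for $j\ge0$, are the half-open dyadic intervals of length $\beta2^{-j}$; values at $u=1$ are left limits. Let $\Pi_j$ be linear interpolation on these cells. Choose a point $\omega_J$ in every cell $J$, and define on $J$

$$U_jG=\Pi_jG+(G-\Pi_jG)(\omega_J).$$

Then $\|G-U_jG\|_\infty\le\beta2^{-j}\operatorname{Lip}(G)$. For $j\ge1$, let $t_j$ be the largest odd multiple of $2^{j-1}$ that is at most $t$, so that $t-t_j<2^j$. The cache and its residual are

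$$\widehat F_t=U_0F_t+\sum_{j\ge1}(U_j-U_{j-1})F_{t_j},$$

$$r_t=F_t-\widehat F_t=\sum_{j\ge1}X_j(t),\qquad X_j(t)=(U_j-U_{j-1})(F_t-F_{t_j}). \tag{3}$$

**Proposition 1 (Certified reuse).** *For every choice of the $\omega_J$, the cache costs $O(Tm/\beta)$ evaluations per epoch, and $\|r_t\|_\infty\le3(m+1)\beta$. Hence certified reconstruction has amortized cost $O(\lambda\log^2N)$.*

Indeed, level $j\le m+1$ is refreshed at most $\lceil T2^{-j}\rceil$ times, at cost $O(2^j/\beta)$ each, and higher levels are never refreshed. Moreover,

$$\|X_j(t)\|_\infty\le3\beta\min\{1,T2^{-j}\}. \tag{4}$$

Sum (4) over $j$ and take $\beta\asymp1/(\lambda m)$.

## 4 PROBING AND REPAIRING THE CACHE

**Parameters.** Let $L=\lceil\log_2m\rceil$. Let $\alpha$ be the largest power of two at most $1/(240\lambda m)$, and $\beta$ the largest power of two at most $\alpha m^{1/3}/L^2$. For large $N$ we have $\alpha\le\beta\le1$. With a constant $C_1$ fixed in Appendix A.3, set

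$$H=C_1L^3\beta,\qquad n=\lceil H^2/\alpha^3\rceil,\qquad Q=2^{4L}.$$

Both $n$ and $m/\beta$ are $O(\lambda m^{5/3}L^2)$.

At each stage we first evaluate $F_t$ at the multiples of $\alpha$, subtract its linear interpolant, and halve the remainder. This preserves (2), costs $O(1/\alpha)$, and doubles the final error. We may therefore assume that $F_t$ vanishes at the multiples of $\alpha$ and aim for error $30m\alpha$.

**Coefficients.** For $0\le i\le m$, a *node* of depth $i$ is a dyadic interval $I\subset[0,1)$ of length $\alpha2^{-i}$. Its period is $w=2^i$. Its test function $\chi$ is the Haar function $h_I$, equal to $\pm1$ on the two halves of $I$. Nodes of depth zero also have the test function $\mathbf 1_I$. Write $[G,\chi]=|I|^{-1}\int G\chi$. Then

$$|[D_t,\chi]|\le|I|=\alpha/w,\qquad \Big\|F_t-\sum_\chi[F_t,\chi]\chi\Big\|_\infty\le\alpha. \tag{5}$$

The second bound holds because $F_t$ is $T$-Lipschitz and the sum averages it over intervals of length $\alpha/(2T)$.

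A node is updated at the positive multiples $\tau$ of $w$. The update uses the sets of stages

$$W=(\tau-3w,\tau-2w],\qquad W^*=(\tau-Qw,\tau],$$

and the dyadic interval $I^*\supset I$ in $[0,\infty)$ of length $Q|I|$. The lag in $W$ makes the estimates in use at any one stage draw on disjoint probes at different depths.

---

**Algorithm 1** Monte Carlo reuse for one epoch.

1. Draw the $\omega_J$ independently and uniformly in their cells. Set every estimate $c_\chi$ to zero.
2. At each stage $\tau=1,\dots,T$:
   - **[cache]** Update $\widehat F_\tau$.
   - **[probe]** Evaluate $r_\tau$ at $n$ independent uniform points $z_{\tau k}$. Record an *alarm* at $(\tau,z_{\tau k})$ if $|r_\tau(z_{\tau k})|>H/4$.
   - **[repair]** For each node due for update with an alarm in $W^*\times I^*$, draw $m^5$ fresh uniform points of $I$. Set $c_\chi$ to $[\widehat F_\tau,\chi]$ plus the sample mean of $r_\tau\chi$.
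   - **[estimate]** For every other node due for update, set
     $$c_\chi=\frac1w\sum_{t\in W,\ t\ge1}\Big([\widehat F_t,\chi]+\frac1{n|I|}\sum_{k=1}^nr_t(z_{tk})\chi(z_{tk})\Big). \tag{6}$$
   - **[output]** Return $\sum_\chi c_\chi\chi$.

---

Probes and repairs never alter the cache. The residual therefore depends only on the sequence and on the $\omega_J$.

## 5 GUARANTEES AND THEIR SCOPE

Proofs are in Appendix A.

**Theorem 2 (Monte Carlo reuse).** *On every admissible sequence, Algorithm 1 reconstructs all profiles of an epoch with probability at least $1-1/N$. Its amortized cost, repairs included, is*

$$O\big(\lambda\log^{5/3}N\,(\log\log N)^2\big).$$

**Certificates cost more.** The comparison holds even if the certified algorithm only has to minimize.

**Proposition 3 (Cost of certification).** *Every certified minimization algorithm has amortized cost $\Omega(\lambda\log^2N/\log\log N)$.*

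Certification thus costs an extra factor of at least $c\log^{1/3}N/(\log\log N)^3$. Randomization cannot save much more on reconstruction.

**Theorem 4 (Limit of randomization).** *Every Monte Carlo reconstruction algorithm has amortized cost $\Omega(\lambda\log^{3/2}N/\log\log N)$.*

The hard sequences in both lower bounds satisfy $\|f_t-f_{t-1}\|_\infty\le\epsilon$. An additional absolute drift bound of size $\epsilon$ or more therefore does not help.

**A static consequence.** Let $k_x(y)=\mathbf 1[y_1\le x_1,\ y_2\le x_2]$ for $y\in[0,1]^2$. Let $\mathcal M$ be the class of functions $x\mapsto\int k_xg$ on $[0,1]^2$ with $\|g\|_\infty\le1$.

**Corollary 5 (Random point values beat deterministic measurements).** *With $\mathsf n$ adaptive random point evaluations, every $f\in\mathcal M$ can be recovered, with probability at least $2/3$, to uniform error*

$$O\big(\mathsf n^{-1}\log^{5/3}\mathsf n\,(\log\log\mathsf n)^2\big).$$

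*Every deterministic method that uses $\mathsf n$ adaptively chosen continuous linear functionals on $C([0,1]^2)$ has worst-case error $\Omega(\mathsf n^{-1}\log^2\mathsf n/\log\log\mathsf n)$.*

## 6 LIMITATIONS AND CONCLUSION

Under the centered drift bound, reuse makes the cost per stage polylogarithmic in $N$, and a power of that logarithm is paid only for the certificate. We have not determined the randomized exponent. For reconstruction it lies between $3/2$ and $5/3$, and for minimization we prove only the upper bound.

The separation is asymptotic and appears only for extremely large $N$, so we report no experiments. The bounds count evaluations and concern worst-case profiles. Theorem 2 assumes that the sequence does not depend on the algorithm's random choices. If the outputs determine later contexts, Proposition 1 still applies.

## A PROOFS

### A.1 The residual is usually small

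Here $\|\cdot\|_p$ is taken over the $\omega_J$ and an independent uniform point $(t,u)\in\{1,\dots,T\}\times[0,1)$.

For a function $D$ and a dyadic interval $J$, let $b_J(D)$ be the largest deviation on $J$ between $D$ and its chord, divided by $|J|$. The first lemma is a standard Carleson estimate of the kind used by Jones (1990).

**Lemma A.1 (Chord errors).** *If $D$ is 1-Lipschitz and $q\ge1$ is an integer, then $\int_0^1\big(\sum_{J\ni u}b_J(D)^2\big)^q\,du\le C^qq!$.*

*Proof.* Put $a_J=|J|^{-1}\int D'h_J$. On $J$, the difference between $D$ and its chord is $\sum_{J'\subseteq J}a_{J'}\int_0^uh_{J'}$. Hence $b_J\le\sum_{k\ge0}2^{-k}\max|a_{J'}|$, where the maximum runs over the descendants of $J$ of generation $k$. By Cauchy–Schwarz,

$$|J|b_J^2\le C\sum_{k\ge0}2^{-k/2}\sum_{J'\subseteq J,\ |J'|=2^{-k}|J|}|J'|a_{J'}^2 .$$

Bessel's inequality now gives $\sum_{J\subseteq J_0}|J|b_J^2\le C\int_{J_0}|D'|^2\le C|J_0|$ for every dyadic $J_0$. The integral in the statement is at most

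$$q!\sum_{J_1\supseteq\dots\supseteq J_q}b_{J_1}^2\cdots b_{J_q}^2|J_q|.$$

Sum over $J_q,\dots,J_1$ in that order. □

**Lemma A.2 (Residual moments).** *For every even $p\ge2$, $\|r\|_p\le CLp^2\beta$.*

*Proof.* By (4), the levels above $m$ contribute at most $3\beta$. In the other terms of (3), write $U_j-U_{j-1}=(\mathrm{Id}-U_{j-1})-(\mathrm{Id}-U_j)$. It then suffices to bound two sums of the form $\sum_{j=0}^mY_j$. Here $Y_j=(\mathrm{Id}-U_j)G_j$, and $G_j$ is a sum of distinct increments $D_s$ with $t-2^{j+1}<s\le t$.

Fix $t$. The function $\rho_j=G_j-\Pi_jG_j$ is $2^{j+2}$-Lipschitz, and $Y_j=\rho_j(u)-\rho_j(\omega_J)$, where $J$ is the level-$j$ cell of $u$. Let $\mathcal F_j$ be generated by this cell and by the points $\omega$ of all levels below $j$. Given $\mathcal F_j$, both $u$ and $\omega_J$ are uniform in $J$, so $\mathbb E[Y_j\mid\mathcal F_j]=0$.

Put $Y_j'=\mathbb E[Y_j\mid\mathcal F_{j+L}]$. Then $|Y_j-Y_j'|\le4\beta2^{-L}\le4\beta/m$. Within each residue class of $j$ modulo $L$, the $Y_j'$ are martingale differences.

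Let $e_j(s,u)=b_J(D_s)^2$, and let $A_j$ average over the last $2^{j+1}$ stages. Since $|Y_j'|\le2\sup_J|\rho_j|$, Cauchy–Schwarz gives $|Y_j'|^2\le16\beta^2A_je_j$. For martingale differences, Burkholder (1988) proves $\|\sum d_j\|_p\le(p-1)\|(\sum d_j^2)^{1/2}\|_p$. Apply this in each residue class and average over $t$. With $q=p/2$,

$$\Big\|\sum_jY_j\Big\|_p\le8\beta+4Lp\beta\Big\|\sum_jA_je_j\Big\|_q^{1/2}.$$

The adjoints of all the $A_j$ are dominated by the Hardy–Littlewood maximal operator on $\mathbb Z$, whose norm on $\ell_{q/(q-1)}$ is at most $Cq$. The $e_j$ are nonnegative and vanish for $s\le0$. Duality therefore gives $\|\sum A_je_j\|_q\le Cq\|\sum e_j\|_q$, which is at most $Cq^2$ by Lemma A.1. □

### A.2 Mixed differences of the residual

Extend $r_t(u)$ by zero to $u\ge1$. It also vanishes for $t\le0$.

**Lemma A.3 (Four corners).** *For every update, all $t,t'\in W^*$, all $u,u'\in I^*$, and every choice of the $\omega_J$,*

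$$|r_t(u)-r_t(u')-r_{t'}(u)+r_{t'}(u')|\le CL\beta .$$

*Proof.* We bound the contribution of each $X_j$.

If $\beta2^{-j}\ge|I^*|$, then $X_j(t)$ and $X_j(t')$ are affine on $I^*$, with slopes at most $2^{j+1}$ in absolute value. These levels contribute a geometric sum of size $O(\beta)$.

If $2^j\ge2|W^*|$, the refresh stages of level $j$ are multiples of $|W^*|$. Different levels $j\ge1$ have different refresh stages, and $W^*$ contains only one such multiple. Thus $t_j=t_j'$ for all but at most one of these levels. In that case

$$\|X_j(t)-X_j(t')\|_\infty=\|(U_j-U_{j-1})(F_t-F_{t'})\|_\infty\le3\beta2^{-j}|W^*|,$$

which again sums to $O(\beta)$.

The remaining levels are the possible exception and those with $\beta/|I^*|<2^j<2|W^*|$. Since $|I^*||W^*|=Q^2\alpha\le Q^2\beta$, there are $O(L)$ of them. Each contributes at most $12\beta$ by (4). □

### A.3 Proof of Theorem 2

Choose $C_1\ge2$ so that $H/4$ exceeds both the bound of Lemma A.3 and twice the bound of Lemma A.2 at $p=20L$.

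**Cost.** By Markov's inequality, a probe raises an alarm with probability at most $2^{-20L}\le m^{-20}$. An alarm lies in $W^*\times I^*$ for at most $Q^2$ updates of each depth. It therefore causes at most $(m+1)Q^2m^5=O(m^{14})$ repair evaluations. The expected cost of an epoch is $O(T(m/\beta+n+1/\alpha))$, as claimed.

For correctness, fix the $\omega_J$, so that $r$ is deterministic. By Proposition 1, $|r|\le m^{3/2}\alpha$. An epoch has $(m+1)T/\alpha=e^{O(m)}$ updates.

**Repairs are accurate.** By Hoeffding's inequality, a repaired coefficient has sampling error above $\alpha$ with probability at most $2e^{-m^2/2}$.

**Exceptional rectangles are repaired.** Let $\mu$ be counting measure in time multiplied by Lebesgue measure in position, so that $\mu(W\times I)=\alpha$. Call an update *exceptional* if $|r|>H$ on a subset of $W\times I$ of measure greater than $\alpha/m^2$.

For such an update, draw $(t,u)$ uniformly from $W\times I$, and independently draw $(t',u')$ uniformly from $W^*\times I^*$. Whenever $|r_t(u)|>H$, Lemma A.3 forces $|r|>H/4$ at one of the other three corners. Hence one of these corners has $|r|>H/4$ with probability at least $1/(3m^2)$. Each of them is uniform on a subset of $W^*\times I^*$ of measure at least $Q\alpha$. Consequently,

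$$\mu\big(\{|r|>H/4\}\cap(W^*\times I^*)\big)\ge\frac{Q\alpha}{3m^2}\ge\frac{m^2\alpha}3 .$$

This set lies in $\{1,\dots,\tau\}\times[0,1)$. All probes miss it with probability at most $e^{-nm^2\alpha/3}\le e^{-m^2/3}$.

Outside an event of probability $e^{-\Omega(m^2)}$, every exceptional update is therefore a repair, and every repair has sampling error at most $\alpha$.

**The other estimates.** Let $\bar r$ be $r$ clipped to $[-H,H]$. For every update, repaired or not, define

$$Z_\chi=\frac1{n\alpha}\sum_{t\in W,\ t\ge1}\ \sum_{k=1}^n\Big(\bar r_t(z_{tk})\chi(z_{tk})-\int\bar r_t\chi\Big).$$

This is a sum of independent centered variables. Each is bounded by $2H/(n\alpha)\le\alpha$, and their variances sum to at most $H^2/(n\alpha)\le\alpha^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives

$$\mathbb E\,e^{|Z_\chi|/\alpha}\le2e<e^2. \tag{7}$$

When (6) is used, none of its probes raised an alarm, so $r$ may be replaced there by $\bar r$. For an update that is not exceptional, clipping changes the mean by at most $m^{-2}\cdot m^{3/2}\alpha\le\alpha$. An estimate in use at stage $t$ has $t-w<\tau\le t$, so

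$$W\subset(t-4w,\,t-2w]. \tag{8}$$

By (5), the coefficient has drifted by at most $4\alpha$ since any stage of $W$. Outside the event above, we obtain

$$|c_\chi-[F_t,\chi]|\le5\alpha+|Z_\chi|.$$

This also holds for repaired coefficients, and for those not yet updated if we put $Z_\chi=0$.

**Summing over depths.** Fix $(t,u)$. One node of each depth contains $u$. The intervals in (8) are disjoint for $w=1,2,4,\dots$, so the $m+1$ variables $Z_{h_I}$ of these nodes are independent. By (7), their absolute values sum to more than $10m\alpha$ with probability at most $e^{2-8m}$. The same bound holds for the single variable $Z_{\mathbf 1_I}$.

There are $T$ stages and $T/\alpha=O(m2^{3m/2})$ deepest nodes. A union bound shows that, with probability at least $1-e^{-5m}$, neither event occurs for any $(t,u)$. By (5), the output error is then at most

$$5(m+2)\alpha+20m\alpha+\alpha\le30m\alpha .$$

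The total failure probability is below $2^{-m}\le1/N$. □

### A.4 Certification

**Lemma A.4 (Distance from a subspace).** *If $V\subset L_1([0,1]^2)$ has dimension at most $d$, and $d$ is large, then some $x\in[0,1]^2$ satisfies*

$$\operatorname{dist}_{L_1}(k_x,V)\ge\frac{c\log^2d}{d\log\log d}.$$

*Proof.* We build a kernel that annihilates $V$, correlates with $k$, and is small outside a negligible set. Let $\nu$ be the least integer with $s2^\nu\ge2d$, where $s=\nu+1$. Suppose that every $x$ has some $v_x\in V$ for which $e_x=k_x-v_x$ satisfies $\|e_x\|_1\le\eta\le s2^{-\nu}$. It suffices to prove $\eta\ge cs2^{-\nu}/\log s$.

*Test functions.* There are $s2^\nu$ dyadic rectangles $R$ of area $2^{-\nu}$, in $s$ shapes ordered by width. Let $h_R$ be the tensor Haar function. Let $\phi$ equal $1$ on the middle half of an interval and $-1$ on its outer quarters, and let $\phi_R$ be the corresponding tensor product. The function $\phi$ is orthogonal to affine functions and to the Haar function of its interval.

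The function $x\mapsto\int k_xh_{R'}$ is a product of hat functions supported on $R'$. If $R\ne R'$ overlap, one side of $R$ lies in a half of the corresponding side of $R'$, where the hat is affine. Therefore

$$\iint\phi_R(x)k_x(y)h_{R'}(y)\,dx\,dy=\delta_{RR'}\,4^{-\nu}/64. \tag{9}$$

*A pointwise bound on $e_x$.* Expand $k_x(y)$ in the tensor Haar basis of the variable $x$. Each term is bounded by one and vanishes unless $x$ and $y$ both lie in its supporting rectangle. Let $k^0$ collect the terms whose rectangle has area less than $2^{-\nu}$. Summing over shapes gives

$$\int|k^0|\,dx\le Cs2^{-\nu},\qquad\int|k^0|\,dy\le Cs2^{-\nu},\qquad\|k^0\|_{L_2(dx\,dy)}\le Cs2^{-\nu/2}.$$

Each of the other $O(s2^\nu)$ terms is orthogonal in $x$ to every $\phi_R$, because one side of its rectangle is at least as long as that of $R$.

The functions $e_x-k_x^0$ lie in a fixed space of dimension $O(s2^\nu)$. Take an Auerbach basis of this space, that is, unit vectors whose coordinate functionals have norm one. Let $\Gamma$ be the sum of their absolute values. Then $\int\Gamma\le Cs2^\nu$, and every member $v$ of the space satisfies $|v|\le\|v\|_1\Gamma$. The complement of $Y=\{\Gamma\le s^32^\nu\}$ has measure $O(s^{-2})$, and

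$$|e_x|\le|k_x^0|+Cs^4\quad\text{on }Y. \tag{10}$$

*The kernel.* Let $P$ be the orthogonal projection onto the coefficient vectors $a$ with $\int_Yv\sum_Ra_Rh_R=0$ for all $v\in V$. Then $\operatorname{tr}P\ge s2^\nu/2$. Define

$$B(x,y)=\sum_{R,R'}P_{RR'}\phi_R(x)h_{R'}(y).$$

A point lies in $s$ rectangles and $\|P\|\le1$, so $|B|\le s$. By (9), $\iint kB\ge s2^{-\nu}/128$. In the part with $y\notin Y$ we may replace $k$ by $k^0$, which bounds that part by $C2^{-\nu}$. In the part with $y\in Y$ we may replace $k_x$ by $e_x$ for each $x$.

*The set where $B$ is large.* Call $(R,R')$ *heavy* if $|P_{RR'}|>s^{-2}$. Each row and each column has at most $s^4$ heavy entries. Put $\ell=\lceil15\log_2s\rceil$. Let $E$ be the set of $(x,y)$ that lie in $R\times R'$ for two heavy pairs whose first members, or whose second members, are more than $\ell$ shapes apart.

For fixed $x$ there are at most $s^5$ possible second members. Two rectangles more than $\ell$ shapes apart meet in area at most $2^{-\nu-\ell}$. The same holds with $x$ and $y$ exchanged, so

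$$|E|\le2s^{10}2^{-\nu-\ell}\le2s^{-5}2^{-\nu}.$$

By (10) and Cauchy–Schwarz, $E$ contributes at most $s(Cs^4|E|+\|k^0\|_2|E|^{1/2})\le C2^{-\nu}$.

Outside $E$, all heavy pairs at $(x,y)$ belong to one submatrix of $P$ with at most $\ell+1$ rows and columns. This submatrix contributes at most $\ell+1$ to $|B|$, and the other entries contribute at most one. Altogether,

$$s2^{-\nu}/128\le C2^{-\nu}+(\ell+2)\eta .\qquad\square$$

**Admissible profiles.** In the remaining lower-bound proofs, reset $T=2^m\in(N^{1/4}/2,N^{1/4}]$ and put $\Lambda=\lfloor\lambda\rfloor$. For $x\in\mathbb R^2$, let $\bar k_x$ be the average of $k_{(x_1,x_2-v)}$ over $v\in[0,1/T]$. Then $\|\bar k_x-k_x\|_1\le1/T$. For $0\le i<\Lambda$, define

$$\Phi_t^i[g](u)=\epsilon T\int\bar k_{(t/T,\ \Lambda u-i)}\,g. \tag{11}$$

If $|g|\le1$, the increments in $t$ are $\epsilon\Lambda$-Lipschitz, and the derivative in $u$ has Lipschitz constant at most $2\epsilon T^2\Lambda^2\le M$. The sequence is therefore admissible, and it vanishes for $t\le0$.

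*Proof of Proposition 3.* Fix any random choices and run the algorithm on the zero sequence. Take a block of $T$ consecutive stages after stage zero and relabel them $1,\dots,T$. Mark each query and each output in the block, and let $q$ be the number of marks.

Some interval $[i/\Lambda,(i+2)/\Lambda)$ contains at most $2q/\Lambda$ marks. To its left, (11) vanishes. To its right, (11) depends only on $t$. Thus (11) vanishes at all marks whenever $g$ annihilates a certain space $V$ of dimension at most $d=2q/\Lambda+T$.

Let $\eta$ be the distance supplied by Lemma A.4. Rounding $x_1$ up to a multiple of $1/T$ and passing from $k_x$ to $\bar k_x$ loses at most $2/T$. By the Hahn–Banach theorem, some $g$ with $|g|\le1$ annihilates $V$ and makes (11) at most $-\epsilon(T\eta-2)$ somewhere in the block.

The resulting sequence agrees with every value seen through the end of the block, and it vanishes at the outputs. Certification therefore forces $T\eta\le3$. Since $d\ge T$, this gives $d\ge cT\log^2T/\log\log T$. Hence every block contains $\Omega(\lambda T\log^2N/\log\log N)$ queries. □

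### A.5 Proof of Theorem 4

We construct many distinguishable sequences and mask them so that each query reveals only $O(\log m)$ bits.

We use Temlyakov's theorem that the entropy numbers of the bivariate periodic class $\mathbf W^1_\infty$ in $L_\infty$ have order $k^{-1}\log^{3/2}k$; see Temlyakov (2017, equation (1.3) and the remarks after it). Subtracting the traces on the two axes maps that class into $C\mathcal M$. The traces are bounded and Lipschitz, so their $\delta$-entropy is $O(1/\delta)$. Hence, for any fixed $A$, the class $\mathcal M$ contains $\exp(c_ATm^{3/2})$ functions at mutual distance at least $A/T$.

**Preparing the family.** Average each density $g$ over the cells of the $T\times T$ grid. This moves its primitive $x\mapsto\int k_xg$ by $O(1/T)$. Expand the result in tensor Haar functions of sup norm one. Each point lies in $(m+1)^2$ of their supports.

Call a Haar function *coarse* if its support has area $a>1/T$, and *fine* otherwise. Round each coarse coefficient to a multiple of $1/(Tam^3)$. This moves the density by $o(1)$ and its primitive by $o(1/T)$. The logarithm of the number of possible coarse parts is at most

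$$C\sum_{l<m}(l+1)2^l(m-l+\log m)=O(Tm\log m).$$

Keep the members with the most frequent coarse part, and subtract one of them from all. We obtain a family $\mathcal G$ with $\log|\mathcal G|\ge c_A'Tm^{3/2}$ and $|g|\le3$, whose primitives are $(A-C)/T$ apart. Only fine coefficients remain. A fine Haar function has mean zero in each variable, so these primitives vanish outside the unit square.

**The random sequence.** For each $i<\Lambda$, draw $g_i$ independently and uniformly from $\mathcal G$. Let $\zeta_i$ have independent $\mathcal N(0,\sigma^2)$ fine coefficients, with $\sigma=m^{-4}$. On a block of $T$ stages, use

$$f_t=\tfrac14\sum_i\Phi^i_t[g_i+\zeta_i].$$

With probability $1-o(1)$, all noise coefficients are at most $m^{-3}$ in absolute value. Then $|g_i+\zeta_i|\le4$, and the noise moves each profile by $o(\epsilon)$. Before smoothing, the summands have disjoint supports in $u$, so the bounds after (11) show that the sequence is admissible. It vanishes at both ends of the block. We condition on this event and concatenate independent blocks.

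Fix $A$ large enough that distinct tuples $(g_i)$ give noiseless profiles more than $2\epsilon$ apart at some stage. Correct reconstruction throughout a block then identifies the tuple, and this happens with probability at least $1-T/N$. Stop the algorithm after $q$ queries in the block, where $q$ is ten times their expected number, rounded up. It still identifies the tuple with probability at least $1/2$, even if we remove the conditioning on the noise in that block.

**Information per query.** Condition on the earlier blocks and on the algorithm's random choices. Let $\theta$ collect the fine coefficients of the $g_i$, each of which is at most $3$ in absolute value. A query returns a linear form in $\theta$ plus the noise, and it involves at most $2(m+1)^2$ coordinates.

Orthonormalize the query vectors in order, discarding dependent ones, to obtain $a_1,a_2,\dots$. Given $\theta$ and the past, the $k$th new observation has law $\mathcal N(\langle a_k,\theta\rangle,\sigma^2)$. The $a_k$ are supported on at most $2q(m+1)^2$ coordinates in total, so

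$$\sum_k\langle a_k,\theta\rangle^2\le18q(m+1)^2 .$$

The relative entropy of $\mathcal N(z,\sigma^2)$ with respect to $\mathcal N(0,m^2)$ is at most $\log(m/\sigma)+z^2/(2m^2)$. By the chain rule, the answers carry mutual information $O(q\log m)$ about the tuple. Fano's inequality gives $q\log m\ge c\Lambda Tm^{3/2}$. This holds in every block. □

### A.6 Proof of Corollary 5

For $f\in\mathcal M$ and $T=2^m$, the functions $F_t(u)=Tf(t/T,u)$ satisfy (2). Run Algorithm 1 with $\lambda=1$, and stop it at ten times the bound on its expected cost. It uses $O(Tm^{5/3}\log^2m)$ values. With probability at least $2/3$, it recovers $f$ to within $1/(4T)$ on all lines $x_1=t/T$. Since $f$ is 1-Lipschitz in $x_1$, this gives uniform error $O(1/T)$. Choose the largest $T$ that the budget allows.

For a deterministic method, record the $\mathsf n$ functionals it applies to the zero function. Each acts on the density $g$ by integration against an element of $L_1$. Lemma A.4 and the Hahn–Banach theorem give an $f\in\mathcal M$ annihilated by all of them, with $\|f\|_\infty\ge c\log^2\mathsf n/(\mathsf n\log\log\mathsf n)$. The method returns the same answer for $f$ and $-f$, so it errs by at least $\|f\|_\infty$ on one of them. □
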